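\documentclass[12pt]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[Bayes-optimal message passing on diffuse variance profiles]{Bayes-Optimal Message Passing without Side Information on Every Diffuse Variance Profile}
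\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the estimation of a rank-one spike observed through Gaussian noise with a known variance profile. We only assume that the $N\times N$ matrix of signal-to-noise ratios has bounded row sums and squared Frobenius norm $o(N)$. This covers block profiles, band matrices and all regular graphs of diverging degree. We construct a polynomial-time initialization of approximate message passing (AMP) that needs no side information, and we prove that the iterates follow the Bayes state evolution from an informative starting point, up to a field of signs that is constant across almost all of the observation weight. For a class of priors that includes the Rademacher and Gaussian ones, the algorithm comes arbitrarily close to the minimum mean squared error on every such profile and at every noise level. The proof rests on a description of all delocalized near-null vectors of the linearized AMP matrix, and requires no spectral gap.
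\end{abstract}

\maketitle

\section{Introduction}
Spiked random matrices are a standard setting in which to compare efficient estimators with the best possible ones. For homogeneous noise the comparison is well understood: approximate message passing (AMP), started from the top eigenvector of the data, reaches the Bayes error for many priors \cite{MV}. Real measurements have uneven quality, and often most pairs are not measured at all. We ask whether the Bayes error can still be reached efficiently when the pattern of measurements is arbitrary.

Let $x\in\R^N$ have i.i.d.\ coordinates with law $\PP_0$. We observe
\begin{equation}\label{eq:model}
Y_{ij}=\frac{x_ix_j}{\sqrt N}+\sqrt{\Delta_{ij}}\,G_{ij},\qquad 1\le i<j\le N,
\end{equation}
where the $G_{ij}$ are independent standard Gaussians and the variances $\Delta_{ij}\in(0,\infty]$ are known. An infinite variance means that the entry is missing. We work with the symmetric matrices, with zero diagonal,
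\[
S_{ij}=\frac1{N\Delta_{ij}},\qquad W_{ij}=\sqrt{S_{ij}}\,G_{ij},\qquad J_{ij}=\frac{Y_{ij}}{\sqrt N\Delta_{ij}}=S_{ij}x_ix_j+W_{ij}.
\]

Pak, Ko and Krzakala \cite[Theorems 2.2 and 2.4]{PKK} proved a state evolution for AMP when $\Delta$ is constant on a fixed number of blocks, and showed that its fixed-point equation is the one satisfied by the Bayes estimator. This does not yet give an optimal algorithm. For a centered prior their recursion starts at zero overlap and stays there, and two solutions of the same fixed-point equation need not be equal. Outside the block setting there is a further obstacle: the top eigenvector may live on a vanishing fraction of the coordinates, so the usual initialization is not available. \textbf{We obtain the following results}, for every profile with bounded row sums and $\sum_{ij}S_{ij}^2=o(N)$.
\begin{itemize}[wide=1pt]
\item We give a polynomial-time initialization, computed from $Y$ and the profile, and prove the state evolution of the AMP started from it (Theorem~\ref{thm:SE}). The profile needs no blocks, no limit and no expansion, and its degrees may diverge arbitrarily slowly.
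\item Under a monotonicity condition on the prior alone, satisfied by the Rademacher and Gaussian laws, we prove that this algorithm is Bayes-optimal up to any prescribed error (Theorem~\ref{thm:opt}).
\item We show that every delocalized near-null vector of the linearized AMP matrix is a slowly varying multiple of one reference vector (Proposition~\ref{prop:rigid}). This statement takes the place of an isolated top eigenvalue.
\end{itemize}

\paragraph{\textbf{Related work}}
The Bayes error for block profiles is the subject of \cite{ACCM,BR,CMX,GKKZ}, and \cite{GKKZ} also treats uniform limits given by positive semidefinite kernels. The spectral transition conjectured in \cite{PKK} was proved for blocks in \cite{MKK,BCSV}, and \cite{MKK} suggests the eigenvector as a start for AMP. A multi-view analogue is in \cite{YSL}. De and Kunisky \cite{DK} prove lower bounds for detection with general profiles, and study the spectral method numerically. State evolution for general profiles, from a start that is independent of the noise, is due to Hachem \cite{Hachem} and to Bao, Han and Xu \cite{BHX}. For the homogeneous Rademacher model, optimality of AMP was proved with side information in \cite{DAM} and with a spectral start in \cite{MV}. El Alaoui \cite{ElA} gives an efficient synchronization algorithm on Euclidean lattices under symmetry-preserving side information. We know of no earlier published algorithm that attains the Bayes error on general profiles without side information.

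Our initialization is a semidefinite relaxation with Gaussian rounding, in the tradition of \cite{GW,GV,MS,BMR}. It is applied to the matrix of \cite{PKK}, which is an analogue of the Bethe Hessian \cite{SKZ}. The idea of analyzing an initialization through an auxiliary linear phase of AMP is from \cite{MoV}. Our condition on the profile is the mean-field condition of Basak and Mukherjee \cite{BaM}. Two auxiliary results, Propositions~\ref{prop:SE} and~\ref{prop:free}, adapt known arguments to this condition. We prove them to keep the paper self-contained, and credit the techniques where they are used.

\section{Main results}

Products, quotients and functions of vectors are taken coordinatewise, and $D(v)$ is the diagonal matrix with diagonal $v$. For $u,v\in\R^n$ we write $\ip uv=\frac1n\sum_iu_iv_i$, $\|v\|_k^k=\frac1n\sum_i|v_i|^k$ and $\|v\|=\|v\|_2$. The operator and Frobenius norms of matrices are the usual ones. We set $\sign(0)=1$.

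\begin{assumption}\label{ass}
The profile $S=S^{(N)}$ and the prior satisfy the following.
\begin{enumerate}
\item The profile is \emph{diffuse}: $\max_i\sum_jS_{ij}\le K$ for a constant $K\ge1$, and $\frac1N\sum_{ij}S_{ij}^2\to0$.
\item The prior $\PP_0$ has mean $0$ and variance $1$, and is compactly supported or Gaussian.
\end{enumerate}
\end{assumption}

For example, $S$ may be $\lambda/d$ times the adjacency matrix of any graph of maximum degree $d\to\infty$. With $x_0\sim\PP_0$ and an independent standard Gaussian $Z$, the Bayes denoiser and its overlap are
\[
\eta_r(u)=\frac{\int s\,e^{us-rs^2/2}\,d\PP_0(s)}{\int e^{us-rs^2/2}\,d\PP_0(s)},\qquad
\gamma(r)=\E\big[x_0\,\eta_r(rx_0+\sqrt rZ)\big]=\E\big[\eta_r(rx_0+\sqrt rZ)^2\big].
\]
The function $\gamma$ is an increasing bijection from $[0,\infty)$ to $[0,1)$ with $\gamma'(0)=1$. Comparison with the best linear estimator gives $\gamma(r)\ge r/(1+r)$, with equality for the Gaussian prior.

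\paragraph{\textbf{A semidefinite initialization}}
A general profile can be above the recovery threshold in one region and below it in another. We first isolate the region above the threshold. Write $S_U$ for the principal submatrix indexed by $U$.

\begin{definition}
For $\tau\in(0,1)$, the \emph{core} $U_\tau$ is the largest set $U\subseteq[N]$ that carries a vector $e\in[\tau,1]^U$ with $S_Ue\ge(1+\tau)e$.
\end{definition}

The core is well defined and is found by linear programming (Lemma~\ref{lem:core}). Our estimator is zero outside it. In the description of the algorithm, all vectors and matrices are restricted to $U_\tau$, and $n=|U_\tau|$. Fix $C_0$ such that $\E\exp(2(|x_0|+|Z|)^2/C_0)\le2$.
\begin{enumerate}[label=\arabic*.]
\item \emph{Linear fixed point.} Let $p$ be the limit of the iteration $p\mapsto Sp/(1+Sp)$ started at $\one$. Put $\ell=Sp$ and $g=1-p=1/(1+\ell)$.
\item \emph{Trimming.} Minimize $\sum_i\lambda_i$ over vectors $\lambda\ge0$ subject to $\pm J\preceq D(2K+1+\lambda)$. Let $\Pi$ be the projection on the coordinates with $\lambda_i\le1$, and set
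\[
\hat J=\Pi J\Pi,\qquad B=D(1+S\one)-\hat J.
\]
\item \emph{Relaxation.} Let $X$ solve the convex program
\begin{equation}\label{eq:SDP}
\text{minimize}\quad\frac1n\tr(BX)+\|S\diag(X)-\ell\|\quad\text{subject to}\quad X\succeq0,\quad\frac1n\sum_ie^{X_{ii}/C_0}\le2.
\end{equation}
\item \emph{Rounding.} Draw $v\sim\mathcal N(0,X)$ and put $\hat m=v\sqrt{\ell/S(v^2)}$, with value $0$ where the denominator vanishes. If $\PP_0$ is not symmetric, fix $\nu\in\R$ with $\E\sin(\nu x_0)>0$ and multiply $\hat m$ by $\sign(S\sin(\nu\hat m/p))$.
\end{enumerate}
Apart from the trimming, $I-B$ is the transformed matrix of \cite{PKK}. The convex programs can be solved to accuracy $1/N$ in polynomial time, and the iteration for $p$ converges geometrically. Such errors do not affect the proofs, and we ignore them.

\paragraph{\textbf{Message passing algorithm}}
Still on the core, define
\begin{equation}\label{eq:r}
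r^0=\ell,\qquad r^{t+1}=S\gamma(r^t).
\end{equation}
Starting from $u^0=\hat m/g$ and $m^{-1}=\hat m$, we run the recursion of \cite{PKK} with the Bayes denoisers:
\begin{equation}\label{eq:AMP}
m^t=\eta_{r^t}(u^t),\qquad u^{t+1}=\hat Jm^t-\big(S\eta_{r^t}'(u^t)\big)\,m^{t-1}.
\end{equation}
For the Gaussian prior we have $r^t=\ell$ for all $t$, so we skip the iteration and put $u^t=u^0$, $m^t=\hat m$. The output $\hat x=\hat x(\tau,T)$ is $m^T$ clipped to $[-T,T]$. We extend $\hat x$ and $q^t:=\gamma(r^t)$ by zero to $[N]$.

\paragraph{\textbf{State evolution}}
We measure the error on the observed pairs, weighted by their signal-to-noise ratios:
\[
\mathrm{MSE}(\hat x)=\frac1N\sum_{i,j}S_{ij}\,\E(x_ix_j-\hat x_i\hat x_j)^2,\qquad
\mathrm{MMSE}=\frac1N\sum_{i,j}S_{ij}\,\E\big(x_ix_j-\E[x_ix_j\mid Y]\big)^2.
\]

\begin{theorem}[State evolution without side information]\label{thm:SE}
Let Assumption~\ref{ass} hold and fix $\tau\in(0,1)$. There are random signs $(\sigma_i)_{i\in U_\tau}$, all equal to $1$ if $\PP_0$ is not symmetric, such that
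\begin{equation}\label{eq:cut}
\frac1N\sum_{i,j\in U_\tau}S_{ij}\,1_{\{\sigma_i\ne\sigma_j\}}\to0
\end{equation}
and, for every $t\ge0$ and all uniformly bounded, uniformly Lipschitz functions $\phi_i:\R^2\to\R$,
\begin{equation}\label{eq:SE}
\frac1N\sum_{i\in U_\tau}\Big(\phi_i(\sigma_iu_i^t,x_i)-\E\,\phi_i\big(r_i^tx_0+\sqrt{r_i^t}\,Z,\,x_0\big)\Big)\to0.
\end{equation}
Both limits hold in probability. Moreover, for $T\ge1$ and a constant $C=C(K,\PP_0)$,
\begin{equation}\label{eq:MSE}
\limsup_{N\to\infty}\big|\mathrm{MSE}(\hat x)-\ip{\one}{S\one}+\ip{q^T}{Sq^T}\big|\le C/T.
\end{equation}
For each $N$, the vectors $r^t$ are bounded below by $\tau^2$ and increase to the least strictly positive solution of $r=S_{U_\tau}\gamma(r)$.
\end{theorem}

\begin{remark}
In the block model of \cite{PKK} with $\lambda(\Delta)>1$ in their notation, the Perron vector shows that $U_\tau=[N]$ for small $\tau$ and large $N$. Since $S_{ij}\ge c/N$ for $i\neq j$, \eqref{eq:cut} forces $\sigma$ to be constant outside $o(N)$ indices. We then obtain their Bayes state evolution, now from an informative start.

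In general one global sign is not enough. Take a symmetric prior and $N/d$ disjoint cliques with $S_{ij}=2/d$, where $1\ll d\ll N$. The data say nothing about the relative signs of the cliques. The top eigenvector of the transformed matrix is supported on one clique, although the core is all of $[N]$ for small $\tau$.
\end{remark}

Let $q^\star\in[0,1]^N$ be the largest solution of the fixed-point equation $q=\gamma(Sq)$. It exists because the right-hand side is monotone in $q$.

\begin{theorem}[Bayes optimality on every diffuse profile]\label{thm:opt}
Let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{eq:sub}
r\mapsto\gamma(r)/r\quad\text{is strictly decreasing on }(0,\infty).
\end{equation}
For every $\eps>0$ there are $\tau$ and $T$, depending only on $\eps$, $K$ and $\PP_0$, such that
\[
\limsup_{N\to\infty}\big(\mathrm{MSE}(\hat x(\tau,T))-\mathrm{MMSE}\big)\le\eps.
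\]
Here $\mathrm{MMSE}=\ip\one{S\one}-\ip{q^\star}{Sq^\star}+o(1)$.
\end{theorem}

\begin{remark}
The Gaussian prior satisfies \eqref{eq:sub}. So does the Rademacher prior, for which $\gamma$ is concave \cite[Lemma~6.1]{DAM} and $\gamma(r)=r-r^2+O(r^3)$ is not linear near $0$. The difference $\mathrm{MSE}-\mathrm{MMSE}$ is the weighted squared distance from $\hat x\hat x^\trans$ to the posterior mean. Hence, when the variances $\Delta_{ij}$ are bounded above, the algorithm is also optimal for the usual unweighted matrix error.
\end{remark}

\paragraph{\textbf{Statistical to computational gaps}}
Under \eqref{eq:sub}, no diffuse profile creates a gap. In particular, the two theorems show that the zero estimator is asymptotically optimal if and only if $|U_\tau|=o(N)$ for every $\tau$. Some condition on the prior is needed, since for sufficiently sparse priors AMP is suboptimal already with homogeneous noise \cite{LM}. For such priors Theorem~\ref{thm:SE} still holds, but we make no claim of optimality. We also note that \eqref{eq:SE} is a limit in probability for bounded test functions, whereas \cite{PKK} states almost sure limits for pseudo-Lipschitz ones and priors of finite variance.

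\section{The AMP algorithm on a diffuse profile}\label{sec:AMP}

Theorem~\ref{thm:SE} concerns only the model restricted to the core. Along subsequences with $|U_\tau|=o(N)$ its limits are trivial, and along subsequences with $|U_\tau|\ge cN$ the restricted profile is again diffuse. In Sections~\ref{sec:AMP} and~\ref{sec:SDP} and in Appendix~\ref{app:gauss} we therefore assume that $U_\tau=[N]$, except in Lemma~\ref{lem:core}.

\paragraph{\textbf{Tame and slow vectors}}
For sequences of random vectors, write $u\approx v$ if $\|u-v\|\to0$ in probability, and $u\simeq v$ if $\|\min(|u-v|,1)\|_1\to0$ in probability. We call $v$ \emph{tame} if $\|v\|_k=O_\PP(1)$ for every finite $k$. We call $\rho$ \emph{slow} if
\[
\frac1N\sum_{i,j}S_{ij}\min(|\rho_i-\rho_j|,1)\to0\quad\text{in probability}.
\]
The signal is tame. Tameness is preserved by products and by $S$, whose norm is at most $K$ for every $\|\cdot\|_k$. Clipping a tame vector to $[-M,M]$ changes it by $O_\PP(1)/M$ in each $\|\cdot\|_k$. Consequently $\simeq$ and $\approx$ agree on tame vectors. The relation $\simeq$ is preserved under multiplication by a tame vector.

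Diffuseness has two elementary consequences. First,
\begin{equation}\label{eq:LLN}
Sv\approx S\,\E v\quad\text{if the $v_i$ are independent with bounded variances},
\end{equation}
because $\E\|S(v-\E v)\|^2\le C\|S\|_F^2/N$. Second, let $L$ be deterministic with $\|L\|_{op}=O(1)$ and $\|L\|_F^2=o(N)$. Only $o(N)$ singular values of $L$ exceed any fixed positive number. So, for fixed $M$ and $\delta$,
\begin{equation}\label{eq:net}
\text{every subset of $L([-M,M]^N)$ contains a $\delta$-net for $\|\cdot\|$ with $e^{o(N)}$ points.}
\end{equation}
We will also use that, for deterministic $u$ and $v$,
\begin{equation}\label{eq:cov}
\E\big[(Wu)(Wv)^\trans\big]=D(S(uv))+D(v)\,S\,D(u).
\end{equation}

The next lemma is proved in Appendix~\ref{app:gauss}. The vectors $v$ and $\rho$ in it may depend on $x$ and $W$ in any way.

\begin{lemma}\label{lem:gauss}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
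\item If $\|v\|_\infty\le1$ and $v\approx0$, then $Jv\approx0$.
\item We have $\|\hat J\|_{op}\le2K+2$, and $\Pi$ removes $o_\PP(N)$ coordinates.
\item If $\rho$ is tame and slow and $v$ is tame, then $\|A(\rho v)-\rho\,Av\|_1\to0$ in probability, both for $A=S$ and for $A=\hat J$.
\item Let $b$ be deterministic with entries in a fixed compact subset of $(0,\infty)$. Let $L$ be a deterministic symmetric matrix with bounded absolute row sums and $\|L\|_F^2=o(N)$. If $v$ is tame, $w=xv$ and $\theta=Lw$, then
\[
\ip v{\hat Jv}\le\ip w{Sw}+\ip{v^2}{1/b+Sb}-2\ip\theta w+\ip b{\theta^2}+o_\PP(1).
\]
\end{enumerate}
\end{lemma}

\paragraph{\textbf{State evolution from an independent start}}
Let $f_t$ act coordinatewise through deterministic functions $f_{t,i}$. Assume that $f_{t,i}(0)$ and the Lipschitz constants of $f_{t,i}$ and $f'_{t,i}$ are bounded uniformly in $i$ and $N$. Let $\mu^0$ be a bounded deterministic vector. Let $Z^0$ be independent of $(x,W)$, with independent centered Gaussian coordinates of bounded variance. Put $\bar m^{-1}=0$ and
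\begin{equation}\label{eq:genSE}
\begin{gathered}
\bar u^t=\mu^tx+Z^t,\qquad\bar m^t=f_t(\bar u^t),\qquad\beta^t=S\,\E f_t'(\bar u^t),\\
\mu^{t+1}=S\,\E[x\bar m^t],\qquad\E[Z^{s+1}Z^{t+1}]=S\,\E[\bar m^s\bar m^t].
\end{gathered}
\end{equation}
Here the centered Gaussian sequences $(Z_i^t)_{t\ge1}$ are independent of one another and of $(x,Z^0)$.

\begin{proposition}\label{prop:SE}
For every $T$, the vectors $Z^1,\dots,Z^T$ can be constructed on an extension of the probability space so that
\begin{equation}\label{eq:resid}
\bar u^{t+1}\approx\hat J\bar m^t-\beta^t\bar m^{t-1},\qquad0\le t<T.
\end{equation}
\end{proposition}

\begin{proof}
We use Gaussian conditioning \cite{Bolt,BM}, written as a coupling as in \cite{Reeves}, and add noise to avoid degeneracy as in \cite{BMN}.

\emph{Step 1: a regularized recursion.} Fix $\delta>0$. In Steps 1 and 2, replace $f_t$ by the bounded function $\delta^{-1}\tanh(\delta f_t)$, and add $\delta^21_{\{s=t\}}$ to the covariance in \eqref{eq:genSE}. With fresh standard Gaussian vectors $\xi^t$, define $\tilde u^0=\bar u^0$, $\tilde m^{-1}=0$ and
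\[
\tilde m^t=f_t(\tilde u^t),\qquad w^t=W\tilde m^t+\delta\xi^t,\qquad\tilde u^{t+1}=\mu^{t+1}x+w^t-\beta^t\tilde m^{t-1}.
\]
Let $\mathcal F_t$ be generated by $x,Z^0,w^0,\dots,w^{t-1}$. We construct by induction an $\mathcal F_{t+1}$-measurable $Z^{t+1}$ with
\begin{equation}\label{eq:ind}
w^t\approx Z^{t+1}+\beta^t\tilde m^{t-1}.
\end{equation}
Assume this at all earlier times, so that $\tilde m^s\approx\bar m^s$ for $s\le t$. For $r,s\le t$ put
\[
\Gamma_{rs}=D\big(S(\tilde m^r\tilde m^s)+\delta^21_{\{r=s\}}\big)+D(\tilde m^s)SD(\tilde m^r),\qquad\bar\Gamma_{rs}=D\big(\E[Z^{r+1}Z^{s+1}]\big).
\]
A subscript $<$ stands for the block indices $0,\dots,t-1$. Each $w^s$ is a linear observation of $(G,\xi)$ whose coefficients are $\mathcal F_s$-measurable, and by \eqref{eq:cov} the Gram matrix of these observations is $\Gamma$. Gaussian conditioning gives
\[
w^t=\Gamma_{t<}\Gamma_{<<}^{-1}(w^s)_{s<t}+\Sigma^{1/2}\zeta,\qquad\Sigma=\Gamma_{tt}-\Gamma_{t<}\Gamma_{<<}^{-1}\Gamma_{<t},
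\]
with $\zeta$ standard Gaussian and independent of $\mathcal F_t$. Define $\bar\Sigma$ from $\bar\Gamma$ in the same way, and set
\[
a=(a^s)_{s<t}=\bar\Gamma_{<<}^{-1}(Z^{s+1})_{s<t},\qquad Z^{t+1}=\bar\Gamma_{t<}a+\bar\Sigma^{1/2}\zeta.
\]
This vector has the required joint law with the earlier ones.

Both $\Gamma$ and $\bar\Gamma$ lie between $\delta^2I$ and $C_\delta I$. By \eqref{eq:LLN} and diffuseness, $\|\Gamma-\bar\Gamma\|_F^2=o_\PP(N)$. Schur complements and square roots are Lipschitz in Frobenius norm on such matrices, so $\Sigma^{1/2}\zeta\approx\bar\Sigma^{1/2}\zeta$. Next, Gaussian integration by parts gives $\E[\bar m^ra^s]=1_{\{s=r-1\}}\E f_r'(\bar u^r)$. By \eqref{eq:LLN}, for every $r\le t$,
\[
\Gamma_{r<}a\approx\bar\Gamma_{r<}a+\sum_{s<t}\tilde m^s\,S\,\E[\bar m^ra^s]=\bar\Gamma_{r<}a+\beta^r\tilde m^{r-1}.
\]
For $r<t$ the right side equals $Z^{r+1}+\beta^r\tilde m^{r-1}\approx w^r$. Hence $\Gamma_{<<}^{-1}(w^s)_{s<t}\approx a$. The case $r=t$ now gives \eqref{eq:ind}.

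\emph{Step 2: the spike and the trimming.} By \eqref{eq:LLN} and tameness, $x\,S(x\tilde m^t)\approx\mu^{t+1}x$. Therefore
\[
J\tilde m^t\approx\bar u^{t+1}+\beta^t\bar m^{t-1}-\delta\xi^t.
\]
The right side is tame, so $(I-\Pi)J\tilde m^t\approx0$ by Lemma~\ref{lem:gauss}(b). Also $J(I-\Pi)\tilde m^t\approx0$ by Lemma~\ref{lem:gauss}(a). Thus $J\tilde m^t\approx\hat J\tilde m^t\approx\hat J\bar m^t$, and the regularized variables satisfy \eqref{eq:resid} up to an error of norm $\delta+o_\PP(1)$.

\emph{Step 3: removing the regularization.} Let $C_i^\delta$ and $C_i$ be the covariance matrices of $(Z_i^1,\dots,Z_i^T)$ with and without regularization. Multiply the vector constructed above by $C_i^{1/2}(C_i^\delta)^{-1/2}$ to obtain one with covariance $C_i$. The regularization changes $f_t$ and $f_t'$ at $u$ by at most $C\delta^2(1+|u|^3)$. By induction on $t$, the regularized $\mu^t_i$, $\beta^t_i$ and covariances converge to the original ones as $\delta\to0$, uniformly in $i$ and $N$. The matrix square root is uniformly continuous, so $\bar u_i^t$ and $\bar m_i^t$ converge uniformly in $L^2$. Since $\|\hat J\|_{op}$ is bounded, letting $\delta=\delta_N\to0$ slowly proves \eqref{eq:resid}.
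\end{proof}

\section{A semidefinite method adapted to diffuse profiles}\label{sec:SDP}

\paragraph{\textbf{The core and its fixed points}}
We begin with the deterministic claims.

\begin{lemma}\label{lem:core}
The core exists and is found by solving at most $N$ linear programs. On the core, $p\ge\tau^2/2$ and $\tau^2\le\ell\le K$, and the iteration defining $p$ converges geometrically. The sequence \eqref{eq:r} increases to the least strictly positive solution of $r=S\gamma(r)$.
\end{lemma}

\begin{proof}
Extend the vectors $e$ of two admissible sets by zero. Their coordinatewise maximum shows that the union is admissible, so $U_\tau$ exists. Given $U\supseteq U_\tau$, the set $\{e\in[0,1]^U:S_Ue\ge(1+\tau)e\}$ has a largest element, found by maximizing $\sum_ie_i$. It is at least $\tau$ on $U_\tau$. Start from $U=[N]$, delete the indices with $e_i<\tau$, and repeat. The process stops at $U_\tau$.

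On the core, $p'=\tau e/(1+\tau)$ satisfies $Sp'\ge\tau e$, and so $Sp'/(1+Sp')\ge p'$. By monotonicity $p\ge p'$, which gives the bounds. If an iterate is at most $(1+\alpha)p$, the next one is at most $(1+\alpha/(1+\tau^2))p$.

Since $\gamma(\ell)\ge p$, we have $r^1\ge r^0$, so $r^t$ increases to a solution. Let $r$ be any strictly positive solution and let $\alpha=\min_ir_i/\ell_i$. If $\alpha<1$, then $r\ge S(\alpha\ell/(1+\alpha\ell))>\alpha\ell$ in every coordinate, a contradiction. Hence $r\ge r^0$, and then $r\ge r^t$ for all $t$.
\end{proof}

We will use the identities
\begin{equation}\label{eq:id}
p=g\ell,\qquad 1/g+Sg=1+S\one.
\end{equation}

\paragraph{\textbf{From AMP to a near-null vector}}
The following reference trajectory depends on the signal. It is used only in the analysis.

\begin{lemma}\label{lem:oracle}
For every $T$ there are random vectors $\bar u^0,\dots,\bar u^T$, on an extension of the probability space, with the following properties. The tuples $(x_i,\bar u_i^0,\dots,\bar u_i^T)$ are independent, and $(x_i,\bar u_i^t)$ has the law of $(x_0,r_i^tx_0+\sqrt{r_i^t}Z)$. The vector $m=g\bar u^0$ satisfies $Bm\approx0$. Finally, \eqref{eq:resid} holds with $f_t=\eta_{r^t}$ and $\bar m^{-1}=m$.
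\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:SE} with $\mu^0=\E(Z^0)^2=\ell$, with $f_t(u)=gu$ for $t<k$, and with $f_{k+t}=\eta_{r^t}$ for $t\ge0$. The Bayes denoisers are admissible, because their derivatives are posterior cumulants. Since $g\ell=g^2(\ell^2+\ell)=p$, we have $\mu^t=\E(Z^t)^2=\ell$ for $t\le k$. Afterwards $\mu^{k+t}=\E(Z^{k+t})^2=r^t$, by the two formulas for $\gamma$.

Put $v^t=g\bar u^t$ for $t\le k$, and $d^t=\E(v^{t+1}-v^t)^2$. Then $d^0\le4p$, and \eqref{eq:genSE} gives $d^t=g^2Sd^{t-1}$ for $1\le t<k$. As $g^2Sp=gp$, we get $d^t\le4(1-\tau^2/2)^tp$. Let $k=k_N\to\infty$ so slowly that \eqref{eq:resid} holds at the times $k-1,\dots,k+T-1$. Then $v^{k-2}\approx v^{k-1}\approx v^k=:m$. At time $k-1$, \eqref{eq:resid} becomes $m/g\approx\hat Jm-(Sg)m$, which is $Bm\approx0$ by \eqref{eq:id}. It remains to shift time by $k$.
\end{proof}

The vector $m$ is tame, and \eqref{eq:LLN} gives
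\begin{equation}\label{eq:m}
S(xm)\approx\ell,\qquad S(m^2)\approx\ell.
\end{equation}

\paragraph{\textbf{All near-null vectors}}
The matrix $B$ can have many eigenvalues near zero, so we cannot expect to recover $m$ itself. The next two inequalities control this degeneracy. The first is a form of the ground-state representation of a Schr\"odinger operator.

\begin{lemma}\label{lem:form}
There is $c=c(\tau)>0$ such that, for every tame $v$, with $w=xv$ and $\rho=Sw/\ell$,
\begin{align}
\ip v{Bv}&\ge\frac cN\sum_{i,j}S_{ij}(\rho_i-\rho_j)^2-o_\PP(1),\label{eq:dir}\\
\ip v{Bv}&\ge c\|v\|^2-\ip w{Sw}-o_\PP(1).\label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
The matrix $Q=D(\sqrt g)SD(\sqrt g)$ has nonnegative entries and fixes the positive vector $\sqrt g\,\ell$. So its spectrum lies in $[-1,1]$. Apply Lemma~\ref{lem:gauss}(d) with $b=g$ and $L=\frac12(S+SD(g)S)$. With $y=w/\sqrt g$, we have $\sqrt g\,\theta=\frac12(Q+Q^2)y$. By \eqref{eq:id},
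\begin{align*}
\ip v{Bv}+o_\PP(1)&\ge2\ip\theta w-\ip g{\theta^2}-\ip w{Sw}
=\ip y{(Q^2-\tfrac14(Q+Q^2)^2)y}\\
&=\tfrac14\ip{Qy}{(I-Q)(3I+Q)Qy}\ge\tfrac12\ip{Qy}{(I-Q)Qy}.
\end{align*}
Now $Qy=\sqrt g\,\ell\rho$ and $g\ell^2=p\,Sp$. Hence
\[
\ip{Qy}{(I-Q)Qy}=\ip{p\,Sp}{\rho^2}-\ip{p\rho}{S(p\rho)}=\frac1{2N}\sum_{i,j}S_{ij}p_ip_j(\rho_i-\rho_j)^2.
\]
Since $p\ge\tau^2/2$, this proves \eqref{eq:dir}. For \eqref{eq:gap}, take $L=0$ and $b=(1+g)/2$. By \eqref{eq:id},
\[
1+S\one-\frac1b-Sb=\frac{1+g}{2g}-\frac2{1+g}=\frac{p^2}{2g(1+g)}\ge\frac{p^2}4.\qedhere
\]
\end{proof}

\begin{proposition}[Structure of near-null vectors]\label{prop:rigid}
If $v$ is tame and $\ip v{Bv}\to0$ in probability, then $\rho=S(xv)/\ell$ is tame and slow, and
\[
v\approx\rho m,\qquad S(v^2)\approx\rho^2\ell.
\]
\end{proposition}

\begin{proof}
The vector $\rho$ is tame, and it is slow by \eqref{eq:dir}. Lemma~\ref{lem:gauss}(c) and $Bm\approx0$ give $\|B(\rho m)\|_1\to0$ in probability. Since $\|B(\rho m)\|_2=O_\PP(1)$, the same holds for $\|\cdot\|_{4/3}$. So the inner product of $B(\rho m)$ with any tame vector tends to zero. The tame vector $v'=v-\rho m$ therefore satisfies $\ip{v'}{Bv'}\to0$. By Lemma~\ref{lem:gauss}(c) and \eqref{eq:m},
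\[
S(xv')=\ell\rho-S(\rho xm)\approx\ell\rho-\rho\,S(xm)\approx0.
\]
Inequality \eqref{eq:gap} for $v'$ now gives $v'\approx0$. Using Lemma~\ref{lem:gauss}(c) twice more, $S(v^2)\approx S(\rho^2m^2)\approx\rho^2S(m^2)\approx\rho^2\ell$.
\end{proof}

\paragraph{\textbf{Analysis of the algorithm}}
It remains to see that the program \eqref{eq:SDP} produces a near-null vector whose amplitude $\rho$ is rarely small.

\begin{proof}[Proof of Theorem~\ref{thm:SE}]
\emph{Step 1: the relaxation.} The $m_i$ are independent, with the law of $p_ix_0+\sqrt{p_ig_i}Z$. By the choice of $C_0$, the variables $e^{m_i^2/C_0}$ have mean at most $\sqrt2$ and variance at most $2$. So $mm^\trans$ is feasible with probability tending to one. By $Bm\approx0$ and \eqref{eq:m}, the optimal value of \eqref{eq:SDP} is at most $o_\PP(1)$.

The constraint bounds $\E\|v\|_k^k$ for every $k$, so the sample $v$ is tame and $\ip v{Bv}$ is bounded in $L^2$. By \eqref{eq:dir}, its negative part tends to zero in $L^1$. Its conditional mean given $(B,X)$ is $\frac1N\tr(BX)$. It follows that both terms of the objective tend to zero in probability, and so does the conditional mean of the positive part of $\ip v{Bv}$. Thus
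\[
\ip v{Bv}\to0\ \text{ in probability},\qquad\bar\ell:=S\diag(X)\approx\ell,
\]
and Proposition~\ref{prop:rigid} applies to $v$.

\emph{Step 2: the rounding.} Given $X$, the variable $(Sv^2)_i$ is a nonnegative Gaussian quadratic form with mean $\bar\ell_i$. Diagonalizing it shows that its Laplace transform at $s>0$ is at most $(1+2s\bar\ell_i)^{-1/2}$. When $\bar\ell_i>0$, the choice $s=1/(2\eps^2\bar\ell_i)$ gives
\[
\PP\big((Sv^2)_i\le2\eps^2\bar\ell_i\mid X\big)\le3\eps.
\]
Since $S(v^2)\approx\rho^2\ell$ and $\bar\ell\approx\ell\ge\tau^2$, the expected fraction of indices with $|\rho_i|\le\eps$ is at most $3\eps+o(1)$. Put $\sigma=\sign\rho$. If $\sigma_i\neq\sigma_j$, then $|\rho_i|\le\eps$ or $|\rho_i-\rho_j|\ge\eps$. As $\eps$ is arbitrary, $\sigma$ is slow, which is \eqref{eq:cut}. The same bound on small values of $\rho$ allows us to divide, and gives
\[
v\sqrt{\ell/S(v^2)}\simeq\sigma m.
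\]

Suppose that $\PP_0$ is not symmetric. Before the sign correction, Lemma~\ref{lem:gauss}(c) and \eqref{eq:LLN} give
\[
S\sin(\nu\hat m/p)\approx\sigma\,S\,\E\sin(\nu m/p)=\sigma\,\E[\sin(\nu x_0)]\,S\big(e^{-\nu^2/(2\ell)}\big).
\]
The factor multiplying $\sigma$ is bounded below by a positive constant, because $S\one\ge\ell\ge\tau^2$. The corrected vector thus satisfies $\hat m\simeq m$, and we redefine $\sigma=\one$. In both cases $\hat m\simeq\sigma m$ with $\sigma$ slow.

\emph{Step 3: the iteration.} We claim that $u^t\simeq\sigma\bar u^t$ and $m^{t-1}\simeq\sigma\bar m^{t-1}$ for $t\le T$, with the vectors of Lemma~\ref{lem:oracle}. Step 2 proves this for $t=0$. For the Gaussian prior nothing more is needed, since $u^t=u^0$ and we may compare it with $\bar u^0$. For a compactly supported prior, $\eta_r$ and $\eta_r'$ are bounded and Lipschitz uniformly in $r$. If the prior is symmetric they are respectively odd and even. The claim at time $t$ therefore gives $m^t\approx\sigma\bar m^t$ and, by \eqref{eq:LLN}, $S\eta'_{r^t}(u^t)\approx\beta^t$. By Lemma~\ref{lem:gauss}(b,c),
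\[
u^{t+1}\simeq\hat J(\sigma\bar m^t)-\sigma\beta^t\bar m^{t-1}\simeq\sigma\big(\hat J\bar m^t-\beta^t\bar m^{t-1}\big)\simeq\sigma\bar u^{t+1}.
\]
This proves the claim, and \eqref{eq:SE} follows from the law of large numbers.

\emph{Step 4: the error.} We have
\[
\mathrm{MSE}(\hat x)=\ip\one{S\one}-2\,\E\ip{x\hat x}{S(x\hat x)}+\E\ip{\hat x^2}{S\hat x^2}.
\]
By Step 3, $\hat x\approx\sigma\bar x$, where the pairs $(x_i,\bar x_i)$ are independent and $\bar x_i$ is the posterior mean in the scalar channel $r_i^T$, clipped to $[-T,T]$. By Lemma~\ref{lem:gauss}(c), \eqref{eq:LLN} and uniform integrability, we may replace $x\hat x$ by $\E[x\bar x]$ and $\hat x^2$ by $\E[\bar x^2]$ at a cost $o(1)$. The fourth moment of a posterior mean is at most $\E x_0^4$, so both vectors are within $C/T$ of $q^T$ in every coordinate. This proves \eqref{eq:MSE}. The last assertion of the theorem is part of Lemma~\ref{lem:core}.
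\end{proof}

\section{The fixed point in the Bayes-optimal setting}\label{sec:Bayes}

We return to the full profile on $[N]$. Put $\psi(r)=\frac12\int_0^r\gamma$ and $\psi^*(q)=\sup_{r\ge0}(rq/2-\psi(r))$, so that $\psi^*\ge0$, $\psi^*(0)=0$ and $(\psi^*)'=\gamma^{-1}/2$. The replica-symmetric potential is
\[
\Phi_S(q)=\frac14\ip q{Sq}-\frac1N\sum_i\psi^*(q_i),\qquad q\in[0,1]^N.
\]
It is upper semicontinuous. Since $S_{ii}=0$, its unique maximum in the variable $q_i$ is at $\gamma((Sq)_i)$. Hence every maximizer solves $q=\gamma(Sq)$.

Let $F(S)$ be $1/N$ times the relative entropy of the law of $J$ with respect to that of $W$. Let $\mathcal E=\ip\one{S\one}-\mathrm{MMSE}$. The following proposition is proved in Appendix~\ref{app:free}.

\begin{proposition}\label{prop:free}
Under Assumption~\ref{ass}, $F(S)=\max\Phi_S+o(1)$. The function $\lambda\mapsto F(\lambda S)$ is convex, with derivative $\mathcal E/4$ at $\lambda=1$.
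\end{proposition}

Condition \eqref{eq:sub} makes the potential concave in the variable $q^2$, even when $S$ is indefinite. This gives a stability estimate that is uniform over profiles.

\begin{lemma}\label{lem:stable}
Assume \eqref{eq:sub}. Then $q^\star$ maximizes $\Phi_S$. For every $\eps>0$ there is $\delta=\delta(\eps,K,\PP_0)>0$ such that every $q\in[0,\gamma(2K)]^N$ with $\Phi_S(q)\ge\Phi_S(q^\star)-\delta$ satisfies $\|q-q^\star\|\le\eps$.
\end{lemma}

\begin{proof}
The function $V(z)=\psi^*(\sqrt z)$ has derivative $r/(4\gamma(r))$ at $z=\gamma(r)^2$, so it is strictly convex. Each $\sqrt{z_iz_j}$ is concave and $S_{ij}\ge0$. Hence $z\mapsto\Phi_S(\sqrt z)$ is concave. Among vectors supported in the support of $q^\star$, the point $(q^\star)^2$ is an interior critical point, and so a maximum. Every global maximizer is a fixed point, hence lies below $q^\star$ and has such a support. So $q^\star$ is a global maximizer.

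Comparing with the midpoint $\bar z$ of $q^2$ and $(q^\star)^2$, we obtain
\[
\frac1N\sum_i\Big(\tfrac12V(q_i^2)+\tfrac12V((q_i^\star)^2)-V(\bar z_i)\Big)\le\frac\delta2.
\]
The summands are nonnegative. By compactness they are at least some $c(\eps,K,\PP_0)>0$ when $|q_i-q_i^\star|\ge\eps/2$. For small $\delta$ the fraction of such indices is at most $\eps^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Step 1: the Bayes error.} For $0<|s|<1$, let $q_{(s)}$ maximize $\Phi_{(1+s)S}$. By Proposition~\ref{prop:free},
\[
\frac s4\,\mathcal E\le F((1+s)S)-F(S)\le\frac s4\ip{q_{(s)}}{Sq_{(s)}}+o(1).
\]
Also $\Phi_S(q_{(s)})\ge\max\Phi_S-K|s|/2$. By Lemma~\ref{lem:stable}, $\|q_{(s)}-q^\star\|\to0$ as $s\to0$, uniformly in $N$. Using both signs of $s$ gives $\mathcal E=\ip{q^\star}{Sq^\star}+o(1)$.

\emph{Step 2: little is lost outside the core.} Fix $\delta\in(0,1/2)$, and let $q^\circ$ maximize $\Phi_S(q)-\delta|\operatorname{supp}q|/N$. Write $U^\circ$ for its support and $r^\circ=Sq^\circ$. Optimality in one coordinate gives $q_i^\circ=\gamma(r_i^\circ)$ for $i\in U^\circ$. Setting this coordinate to zero lowers $N\Phi_S$ by at most $Kq_i^\circ/2$, and saves a penalty $\delta$. So $q_i^\circ\ge2\delta/K$ on $U^\circ$.

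By \eqref{eq:sub} and $\gamma'(0)=1$, we have $\gamma(r)<r$ for $r>0$. On $U^\circ$ it follows that $r_i^\circ\ge2\delta/K$ and
\[
\frac{r_i^\circ}{q_i^\circ}\ge\frac{2\delta/K}{\gamma(2\delta/K)}>1.
\]
Taking $e=q^\circ$ shows that $U^\circ\subseteq U_\tau$ for some $\tau=\tau(\delta,K,\PP_0)\in(0,1/2)$. Moreover $\Phi_S(q^\circ)\ge\max\Phi_S-\delta$. By Lemma~\ref{lem:stable}, $\|q^\circ-q^\star\|\to0$ as $\delta\to0$, uniformly over profiles.

\emph{Step 3: a bounded number of iterations suffices.} On $U^\circ$ we have $r^0\ge\tau^2\ge(\tau^2/K)r^\circ$. By \eqref{eq:sub} and compactness, there is $c>0$ such that
\[
\gamma(\alpha r)\ge(1+c)\,\alpha\,\gamma(r)\qquad\text{for }\alpha\in[\tau^2/K,1-\delta],\quad r\in[2\delta/K,K].
\]
For such $\alpha$, the bound $r^t\ge\alpha r^\circ$ on $U^\circ$ implies $r^{t+1}\ge(1+c)\alpha r^\circ$ on $U^\circ$. Hence $r^T\ge(1-\delta)r^\circ$ on $U^\circ$, and $q^T\ge(1-\delta)q^\circ$ everywhere, once $T\ge T_0(\delta,K,\PP_0)$. Therefore
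\[
\ip{q^T}{Sq^T}\ge(1-\delta)^2\ip{q^\circ}{Sq^\circ}\ge\ip{q^\star}{Sq^\star}-2K\delta-2K\|q^\circ-q^\star\|.
\]
Choose $\delta$ small and then $T$ large. The theorem follows from \eqref{eq:MSE} and Step 1.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

\paragraph{\textbf{Part (a)}}
Fix $\alpha\in(0,1]$ and $v\in\{0,\pm1\}^N$ with at most $\alpha N$ nonzero entries. By \eqref{eq:cov}, $\|Wv\|$ has mean at most $\sqrt{K\alpha}$ and is a $\sqrt{2K/N}$-Lipschitz function of $G$. There are at most $(2e/\alpha)^{\alpha N}$ such vectors. By Gaussian concentration, with probability tending to one they all satisfy
\begin{equation}\label{eq:sparse}
\|Wv\|\le C\sqrt{\alpha\log(2e/\alpha)}.
\end{equation}
By convexity this extends to all $v\in[-1,1]^N$ with at most $\alpha N$ nonzero entries. The case $\alpha=1$, together with $|x\,S(xv)|\le|x|\,S|x|$, gives
\begin{equation}\label{eq:infty}
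\max_{\|v\|_\infty\le1}\big(\|Wv\|+\|Jv\|\big)=O_\PP(1).
\end{equation}
Now let $v\approx0$ with $\|v\|_\infty\le1$. Apply \eqref{eq:infty} to its entries of size at most $\eps$, and \eqref{eq:sparse} to the remaining $o_\PP(N)$ entries. This shows $Wv\approx0$. Finally $x\,S(xv)\approx0$ by tameness.

\paragraph{\textbf{A uniform quadratic bound}}
Fix $M\ge1$, a vector $b$ as in (d), and a deterministic set $\Theta\subset\R^N$ of $e^{o(N)}$ vectors with uniformly bounded entries. We claim that, uniformly over $v\in[-M,M]^N$ and $\theta\in\Theta$,
\begin{equation}\label{eq:SF}
\ip v{Wv}\le\ip{v^2}{1/b+Sb}-2\ip\theta{xv}+\ip b{\theta^2}+o_\PP(1).
\end{equation}
The expression $1/b+Sb$ is the one in Lehner's formula for the spectral edge \cite{Lehner}, and the comparison below follows van Handel \cite{vH}.

By \eqref{eq:infty}, restricting $v$ to the grid $\eps\mathbb Z^N$ costs $O_\PP(1)\eps$. By \eqref{eq:net}, the vectors $S(v^2)$ have a $\delta$-net of size $e^{o(N)}$. For a point $\varsigma$ of this net, let $\mathcal V_\varsigma$ be the set of grid points with $\|S(v^2)-\varsigma\|\le\delta$. For $u,v\in\mathcal V_\varsigma$ we have $u^\trans Wu-v^\trans Wv=(u-v)^\trans W(u+v)$. By \eqref{eq:cov} its variance is
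\[
\sum_i(u_i-v_i)^2\big(S(u+v)^2\big)_i+(u^2-v^2)^\trans S(u^2-v^2)\le4\sum_i\varsigma_i(u_i-v_i)^2+C\delta N,
\]
where we used $(u+v)^2\le2u^2+2v^2$ and $S_{ij}\ge0$. These increments are dominated by those of the process $2\sum_i\sqrt{\varsigma_i}\,\xi_iv_i+\sqrt{C\delta N}\,\xi'_v$, where all $\xi_i,\xi_v'$ are independent standard Gaussians. Condition on $x$. The Sudakov--Fernique inequality, which allows a common drift, and the bound $2yv-v^2/b\le by^2$ give
\[
\E_W\max_{v\in\mathcal V_\varsigma}\Big(\ip v{Wv}+2\ip{x\theta}v-\ip{v^2}{1/b}\Big)\le\ip b\varsigma+\ip b{x^2\theta^2}+C\sqrt{\delta\log(3M/\eps)}.
\]
The maximum is a $C/\sqrt N$-Lipschitz function of $G$. It is therefore within $o_\PP(1)$ of its mean for all $e^{o(N)}$ pairs $(\varsigma,\theta)$ at once. On $\mathcal V_\varsigma$ we have $\ip b\varsigma=\ip{Sb}{v^2}+O(\delta)$. Bernstein's inequality and a union bound give $\max_{\theta\in\Theta}|\ip{b\theta^2}{x^2-1}|=o_\PP(1)$. Letting $N\to\infty$, then $\delta\to0$, then $\eps\to0$ proves \eqref{eq:SF}.

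\paragraph{\textbf{Part (b)}}
The norm bound holds by construction. For the second claim we use Grothendieck's inequality, in the spirit of \cite{GV,LLV}. Apply \eqref{eq:SF} to $\pm W$ with $b=\one$ and $\theta=0$. For the spike, use $|\ip{xv}{S(xv)}|\le\ip{v^2}{S(x^2)}$ and $S(x^2)\approx S\one$. This gives
\begin{equation}\label{eq:ess}
|\ip v{Jv}|\le(2K+1)\|v\|^2+o_\PP(1)\quad\text{uniformly on }[-M,M]^N.
\end{equation}
For each choice of sign, semidefinite duality shows that the least value of $\frac1N\sum_i\lambda_i$ subject to $\lambda\ge0$ and $\pm J\preceq D(2K+1+\lambda)$ is
\[
\max\Big\{\tfrac1N\tr\big((\pm J-(2K+1)I)X\big):X\succeq0,\ X_{ii}\le1\Big\}.
\]
Given such an $X$, draw $v\sim\mathcal N(0,X)$ and let $v'$ be its clipping to $[-M,M]$. By \eqref{eq:ess}, the objective is at most $o_\PP(1)+|\E_v\ip{v-v'}{J(v+v')}|$. The variables $v_i-v_i'$ and $v_i+v_i'$ have $L^2$ norms at most $2/M$ and $2$. Grothendieck's inequality and \eqref{eq:infty} bound the last term by $O_\PP(1)/M$. As $M$ is arbitrary, both values are $o_\PP(1)$. The sum of the two optimal vectors is feasible for the trimming program. Its solution thus has $\sum_i\lambda_i=o_\PP(N)$, which proves (b).

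\paragraph{\textbf{Part (c)}}
Both matrices have bounded operator norm, and clipping preserves slowness. By clipping and rescaling we may assume $\|\rho\|_\infty,\|v\|_\infty\le1$. The case $A=S$ is then immediate. Since $\hat J(\rho v)-\rho\hat Jv=\Pi(J(\rho\Pi v)-\rho J\Pi v)$, it remains to treat $J$. The spike contributes at most $\frac1N\sum_{ij}S_{ij}|x_ix_j||\rho_i-\rho_j|$, which is $o_\PP(1)$ by Cauchy--Schwarz.

For $W$, round $\rho$ to the grid $\eps\mathbb Z^N$, at a cost $O_\PP(1)\eps$ by \eqref{eq:infty}. With probability tending to one, the rounded vector $\rho'$ satisfies $\sum_{ij}S_{ij}(\rho_i'-\rho_j')^2\le C\eps^2N$. The norm to be bounded is then at most the maximum of
\[
\frac1N\sum_{i,j}W_{ij}\,s_is_j'\,(\rho_j'-\rho_i')
\]
over all such grid points $\rho'$ and all $s,s'\in\{\pm1\}^N$. These are at most $(C/\eps)^N$ centered Gaussians of variance at most $C\eps^2/N$. Their maximum is at most $C\eps\sqrt{\log(C/\eps)}$ with probability tending to one. Let $\eps\to0$.

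\paragraph{\textbf{Part (d)}}
Clip $v$ to $[-M,M]$ and apply $\Pi$, to obtain a vector $v'$ with
\[
\ip{v'}{\hat Jv'}=\ip{xv'}{S(xv')}+\ip{v'}{Wv'}.
\]
Let $\Theta$ be a $1/M$-net of $L([-M,M]^N)$ given by \eqref{eq:net}. Its vectors have bounded entries. Clipping $w$ shows that some $\theta'\in\Theta$ satisfies $\|\theta-\theta'\|=O_\PP(1)/M$. By tameness and (b), replacing $(v,\theta)$ by $(v',\theta')$ changes every term in (d) by $O_\PP(1)/M+o_\PP(1)$. Apply \eqref{eq:SF} and let $M\to\infty$. \qed

\section{Proof of Proposition~\ref{prop:free}}\label{app:free}

We use the joint convexity of the free energy as in \cite{CMX}, concentration at a contact point as in \cite{Mourrat}, and a fluctuation identity of the type found in \cite{BarM}.

Add observations $y=hx+\sqrt h\,z$, where $h\in[0,\infty)^N$ and $z$ is a standard Gaussian vector. Let
\[
F(S,h)=\frac1N\E\log\int\exp\Big(\sum_{i<j}\big(J_{ij}s_is_j-\tfrac12S_{ij}s_i^2s_j^2\big)+\sum_i\big(y_is_i-\tfrac12h_is_i^2\big)\Big)\,d\PP_0^{\otimes N}(s).
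\]
Then $F(S,0)=F(S)$ and $F(0,h)=\frac1N\sum_i\psi(h_i)$. Write $\omega$ for the posterior average. Each parameter $S_{ij}$ ($i<j$) or $h_i$ is the signal-to-noise ratio of a Gaussian observation of a function $\chi$, equal to $s_is_j$ or $s_i$. The first and second derivatives of $NF$ in these parameters are $\frac12\E\,\omega(\chi)^2$ and $\frac12\E\Cov_\omega(\chi,\chi')^2$ \cite{PP}. By the Schur product theorem, $F$ is jointly convex. This proves the second assertion.

\paragraph{\textbf{Two tangent planes}}
At $(0,r)$ the posterior is a product measure. The tangent plane there gives
\[
F(S)\ge F(0,r)+\tfrac14\ip{\gamma(r)}{S\gamma(r)}-\tfrac12\ip{\gamma(r)}r=\Phi_S(\gamma(r)).
\]
So $F(S)\ge\max\Phi_S$. At a point $(S,h)$, let $s$ be a posterior sample, $R=xs$ and $q=\E R$. The Nishimori identity gives $q_i=\E\,\omega(s_i)^2$ and $\E R_iR_j=\E\,\omega(s_is_j)^2$. The tangent plane at this point gives
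\[
F(0,r)\ge F(S,h)-\tfrac14\E\ip R{SR}+\tfrac12\ip q{r-h}.
\]
Optimizing over $r$, we obtain
\begin{equation}\label{eq:upper}
F(S)\le F(S,h)\le\Phi_S(q)+\tfrac12\ip qh+\tfrac14\E\ip{R-q}{S(R-q)}.
\end{equation}

\paragraph{\textbf{Compactly supported priors}}
Suppose that $|x_0|\le\Lambda$, and fix $\delta>0$. Since $F(S,a^2)\le F(S)+\frac12\|a\|^2$, the function $F(S,a^2)-\|a-\delta\one\|^2$ has a maximizer $a\in\R^N$. Take $h=a^2$. Stationarity reads $aq=2(a-\delta\one)$, so $\delta\le a_i\le2\delta$. Maximality gives
\begin{equation}\label{eq:contact}
F(S,(a+u)^2)\le F(S,a^2)+\ip{aq}u+\|u\|^2\qquad\text{for all }u\in\R^N.
\end{equation}
By \eqref{eq:upper}, it suffices to prove that $\mathcal D:=\E\|S(R-q)\|^2\to0$, and then to let $\delta\to0$.

Let $\mathsf F(a)$ be the random free energy with $y=a^2x+az$, whose mean is $F(S,a^2)$. Put $H=2axs+zs-as^2$. Expanding the exponent gives
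\[
\tfrac1N\log\omega\big(e^{N\ip uH}\big)\le\mathsf F(a+u)-\mathsf F(a)+\tfrac32\Lambda^2\|u\|^2.
\]
For $u$ with bounded entries, $\mathsf F(a+u)$ is sub-Gaussian with variance proxy $C/N$. Indeed, it is $C/\sqrt N$-Lipschitz in $(G,z)$ and has differences bounded by $C/N$ in each $x_i$. Let $\mathcal U$ be a deterministic set of $e^{o(N)}$ vectors with uniformly bounded entries. Bounding a maximum by a sum of exponentials gives
\[
\omega\Big(\max_{u\in\mathcal U}\big[\ip uH-\mathsf F(a+u)+\mathsf F(a)-\tfrac32\Lambda^2\|u\|^2\big]\Big)\le\frac{\log|\mathcal U|}N.
\]
Together with the sub-Gaussian bound and \eqref{eq:contact}, this yields
\begin{equation}\label{eq:sup}
\E\sup_{u\in\mathcal U}\big[\ip u{H-aq}-C_1\|u\|^2\big]\le o(1),\qquad C_1=1+\tfrac32\Lambda^2.
\end{equation}
By \eqref{eq:net} and $\E\|H\|=O(1)$, this extends to $\mathcal U=D(1/a)S^2([-M,M]^N)$ for any fixed $M$.

Integration by parts in $z_i$ and the Nishimori identity give $\E H_i=a_iq_i$ and
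\[
\E[H_iR_j]=a_i\big(2\,\E[R_iR_j]-\E[\omega(R_i)\omega(R_j)]\big).
\]
Hence $\Cov(H/a,R)=\Cov(R)+\E\Cov_\omega(R)\succeq\Cov(R)$. Choose $u=\kappa\,S^2(R-q)/a$ in \eqref{eq:sup}, with $\kappa>0$ fixed. Since $S^2\succeq0$, we have $\E\ip u{H-aq}\ge\kappa\mathcal D$. Also $\E\|u\|^2\le\kappa^2K^2\delta^{-2}\mathcal D$. The choice $\kappa=\delta^2/(2C_1K^2)$ gives $\mathcal D\to0$.

\paragraph{\textbf{The Gaussian prior}}
Approximate $x_0$ in $L^2$, within $\eps$, by a bounded centered $x_0'$ of variance one. For a square-integrable random vector $\chi_t=(1-t)\chi+t\chi'$ and an independent standard Gaussian vector $\xi$, the relative entropy of $\chi_t+\xi$ with respect to $\xi$ has derivative $\E\big[(\chi'-\chi)^\trans\E[\chi_t\mid\chi_t+\xi]\big]$. Apply this to $\chi=(\sqrt{S_{ij}}x_ix_j)_{i<j}$ and to $\chi=\sqrt r\,x_0$. By Cauchy--Schwarz, the change of prior moves $F(S)$ by at most $K\eps$ and $\psi(r)$ by at most $r\eps$. Since $Sq\le K$, the value $\max\Phi_S$ is unchanged if the supremum defining $\psi^*$ is restricted to $r\le K$. It therefore also moves by at most $K\eps$. Let $\eps\to0$. \qed

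\end{document}
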